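# ORDER OF SMOOTHNESS OF INTEGRALS OVER SETS GIVEN BY DEGENERATE POLYNOMIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Integrals over sets given by a vector inclusion $f(x,y)\in B$ are studied for a polynomial mapping $f$ with critical points and a smooth, rapidly decreasing integrand. The minimal exponent of the Lagrange function gives lower bounds for the smoothness of the density of $f$, of joint chance constraints, and of the integral for an arbitrary Borel set $B$. An example shows that none of the three bounds can be raised. For complex polynomial mappings the local order of smoothness of the density is found exactly. In particular, a fibre of a flat complex polynomial mapping has $k$-rational singularities if and only if, locally, smooth measures are carried to measures with $C^{2k}$ densities.

## 1. INTRODUCTION

Consider the integral

$$F(x)=\int_{f(x,y)\in B}p(x,y)\,dy, \tag{1}$$

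where $f:R^n\times R^m\to R^r$ and $B\subseteq R^r$ is a Borel set. If $p(x,\cdot)$ is the density of a random vector $\zeta$, then $F(x)=P\{f(x,\zeta)\in B\}$. A joint chance constraint corresponds to the orthant $B=\{t\le0\}$. Before a gradient or Newton method is applied to such a problem, one has to know how many derivatives $F$ possesses.

S. Uryas'ev [21] showed, for $r=1$, $f_y\ne0$ and suitable conditions at infinity, that the gradient of (1) is an integral over the same set, with an integrand independent of $B$. Further gradient formulae are given in [19], [22], [23]. They require nondegeneracy of the constraints, or convexity together with a Slater point.

Degenerate mappings have been studied in algebraic geometry. A. Aizenbud and N. Avni [1], over $p$-adic fields, and A. Reiser [18], over $R$, proved that the image of a smooth measure has a continuous density if the mapping is flat and its fibres have rational singularities. Integrability of the density is treated by I. Glazer, Y. Hendel and S. Sodin [10], and dimension-free fractional estimates by E. Kosov and A. Zhukova [12]. For one fixed holomorphic function the exact smoothness can be read from the expansions of D. Barlet [2] and the theorem of D. Davis, A. Lőrincz and R. Yang [8]. For $r>1$, or in the presence of a parameter, the critical values form a singular set and one-variable expansions no longer suffice. Moreover, the exponents of real expansions can deteriorate under arbitrarily small perturbations, as A. Varchenko showed [24].

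In the present paper $f$ is a polynomial mapping. The rank condition is replaced by a lower bound $\alpha$ for the minimal exponent of the Lagrange function $\langle\eta,f(x,y)-t\rangle$ at nonzero multipliers $\eta$. We obtain smoothness of every nonnegative order below

- $\alpha-r$ for the density of $f(x,\zeta)$ (Theorem 1);
- $\alpha$ for a joint chance constraint, if the bound holds for all active subsystems (Theorem 2);
- $\alpha-r+1$ for the integral (1) with any Borel set $B$ (Theorem 3).

The set of integration may be unbounded, and $p$ may be Gaussian. The central result is Theorem 4: for a complex polynomial mapping, near any critical point, the first bound is exact. It yields an analytic characterization of $k$-rational and $k$-Du Bois complete intersections for every $k$; the results of [1], [10], [18] concern $k=0$.

For an individual real mapping the three orders are only lower bounds. The volume formula accompanying Theorem 3 has a weight defined through the density of $f(x,\zeta)$, and is therefore less explicit than that of [21].

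## 2. THE EXPONENT OF AN INCLUSION

Let $G$ be a nonconstant polynomial on $C^N$. Its Bernstein–Sato polynomial $b_{G,v}$ at a point $v$ is the monic polynomial of least degree for which

$$P(s)G^{s+1}=h\,b_{G,v}(s)\,G^s .$$

Here $h$ is a polynomial with $h(v)\neq0$, and $P(s)$ is a differential operator whose coefficients are polynomial in the variables and in $s$. All the $b_{G,v}$ divide one polynomial $b_G$ with negative rational roots [4], [11].

If $G(v)=0$, then $s+1$ divides $b_{G,v}$. The *minimal exponent* $\alpha_v(G)$ is minus the largest root of $b_{G,v}(s)/(s+1)$. We put $\alpha_v(G)=\infty$ if $G(v)\ne0$ or $dG(v)\ne0$, and $\alpha_v(0)=0$. The following properties are known.

**(A)** Restriction to an affine subspace through $v$ does not increase $\alpha_v$ [16, Theorem E(1)].

**(B)** If $G,G'$ depend on disjoint variables and $G(v)=G'(v')=0$, then $\alpha_{(v,v')}(G+G')=\alpha_v(G)+\alpha_{v'}(G')$ ([20]; see [16, §6]).

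**(C)** For a polynomial $G(u,v)$, the function $(u,v)\mapsto\alpha_v(G(u,\cdot))$ is lower semicontinuous [16, Theorem E(2)] and takes finitely many values [13].

**(D)** The exponent is invariant under local holomorphic changes of coordinates. It equals $1$ at the origin for a product of two or three distinct coordinates. For a nonzero form of degree $d\ge2$ whose complex critical set has dimension $c$, it lies at the origin between $(N-c)/d$ and $N/d$ [16, Theorem E(3)].

From now on $f$ is a real polynomial mapping. Define

$$L_{x,t}(y,\eta)=\langle\eta,f(x,y)-t\rangle,\qquad 
\alpha(x,y)=\min_{\eta\in R^r\setminus\{0\}}\alpha_{(y,\eta)}\big(L_{x,f(x,y)}\big). \tag{2}$$

The complex version of this construction is used in [6]. If $f_y(x,y)$ has rank $r$, then $\alpha(x,y)=\infty$. By homogeneity one may take $|\eta|=1$ in (2). Hence, by (C), every set $\{\alpha(x,y)\ge\alpha_0\}$ is open.

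**Assumptions on the integrand.** The set $Y\subseteq R^m$ is either compact or equal to $R^m$. The function $p$ is infinitely differentiable and vanishes for $y\notin Y$. Together with all its derivatives, it decreases faster than any power of $|y|$, locally uniformly in $x$.

We denote by $\nu_x$ the image of the measure $p(x,y)\,dy$ under $f(x,\cdot)$, so that $F(x)=\nu_x(B)$. For noninteger $\sigma$, the symbol $C^\sigma$ denotes the local Hölder class. We also use the norms

$$\|\varphi\|_M=\max_{|\gamma|\le M}\ \sup_v\,(1+|v|)^M|\partial^\gamma\varphi(v)| .$$

## 3. SMOOTHNESS OF THE DENSITY

**THEOREM 1** *Let:*

1. *$U\subseteq R^n\times R^r$ be open, and $\alpha_0>r$;*
2. *$\alpha(x,y)\ge\alpha_0$ whenever $y\in Y$ and $(x,f(x,y))\in U$.*

*Then $\nu_x$ has a density $\rho(x,t)$ on $\{t:(x,t)\in U\}$, and $\rho\in C^\sigma(U)$ for all $0\le\sigma<\alpha_0-r$.*

If $Y$ is compact, condition 2 at a single point $(x_0,t_0)$ implies condition 2 on a neighborhood of that point.

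**PROOF** Fix $0<\beta<\beta'<\alpha_0$ and a point of $U$. Choose concentric closed balls $U_0\subset U_1$ around it, a closed semialgebraic set $Y_1$, and $\delta>0$, so that $U_1$ and $Y_1$ contain the $\delta$-neighborhoods of $U_0$ and $Y$, and

$$\alpha(x,y)>\beta'\quad\text{if } y\in Y_1,\ (x,f(x,y))\in U_1 . \tag{3}$$

For $Y=R^m$ this is immediate. For compact $Y$ it follows from (C), with $Y_1$ a finite union of balls.

We need two lemmas. The first is a form of the classical connection between the polynomial $b_G$ and the asymptotics of integrals [4], [14].

**LEMMA 1** *Let $G$ be a nonzero real polynomial on $R^N$, homogeneous of degree one in a group of variables $\eta$. Let $S\subseteq R^N$ be closed and semialgebraic, and let $\alpha_v(G)>\mu>0$ on $S$. Then there are $C,M$ such that*

$$I_\varphi(\lambda)=\int e^{i\lambda G}\varphi\,dv$$

*satisfies $|I_\varphi(\lambda)|\le C\|\varphi\|_M\lambda^{-\mu}$ for all $\lambda\ge1$ and all Schwartz functions $\varphi$ supported in $S$.*

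**PROOF** Let $b(s)$ be the product, with multiplicities, of the factors $s+a$ of $b_G(s)/(s+1)$ with $a>\mu$. The polynomials $h$ for which some operator $P(s)$ satisfies

$$P(s)G^{s+1}=h\,(s+1)\,b(s)\,G^s \tag{4}$$

form an ideal. This ideal has no common zero on $S$, because $b_{G,v}$ divides $(s+1)b(s)$ for $v\in S$.

Take generators $h_j$ of the ideal and put $h=\sum h_j\bar h_j$, where the bar conjugates coefficients. Then $h>0$ on $S$. Since $S$ is closed and semialgebraic, $h\ge c(1+|v|)^{-M_0}$ on $S$ for some $c>0$ and $M_0$. Thus division by $h$ is continuous on the space of Schwartz functions supported in $S$.

Put $s=j-1$ in (4), multiply by $(i\lambda)^j/j!$, and sum over $j\ge0$. With $\theta=\lambda\,\partial/\partial\lambda$ this gives

$$P(\theta-1)e^{i\lambda G}=i\lambda\,h\,b(\theta)e^{i\lambda G}.$$

Homogeneity gives $\theta e^{i\lambda G}=\langle\eta,\nabla_\eta\rangle e^{i\lambda G}$. So the left side equals $Qe^{i\lambda G}$, where $Q$ is a differential operator in $v$ with polynomial coefficients, independent of $\lambda$. Integrating against $\varphi/h$, we obtain

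$$b(\theta)I_\varphi=(i\lambda)^{-1}I_{Q^T(\varphi/h)}, \tag{5}$$

where $Q^T$ is the transposed operator.

Suppose the asserted estimate holds with an exponent $\mu_0\ge0$ in place of $\mu$; for $\mu_0=0$ it is trivial. Then the right side of (5) is $O(\lambda^{-\mu_1})$, where $\mu_1=\min(\mu_0+1,\mu)$. If $(\theta+a)u=O(\lambda^{-\mu_1})$ and $a>\mu_1$, integration of $(\lambda^au)'$ from $1$ to $\lambda$ gives $u=O(\lambda^{-\mu_1})$.

Removing the factors of $b(\theta)$ one at a time, we get $I_\varphi=O(\lambda^{-\mu_1})$. All the constants, including the values at $\lambda=1$, are bounded by a multiple of some $\|\varphi\|_M$. After finitely many repetitions the exponent reaches $\mu$. □

Let $E=\{\eta:1/2\le|\eta|\le2\}$, and put

$$J_\varphi(x,t,\lambda)=\iint e^{i\lambda L_{x,t}(y,\eta)}\varphi(y,\eta)\,dy\,d\eta .$$

For later use we also allow $U_0,U_1$ to be products of concentric closed balls in $R^n$ with the whole of $R^r$.

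**LEMMA 2** *Let $0<\beta<\beta'$ and let (3) hold. Then there are $C,M$ such that*

$$|J_\varphi(x,t,\lambda)|\le C(1+|t|)^M\|\varphi\|_M\,\lambda^{-\beta} \tag{6}$$

*for $(x,t)\in U_0$, $\lambda>0$, and all Schwartz functions $\varphi$ supported in $Y_1\times E$.*

**PROOF** The case $\lambda\le1$ is trivial. For $\lambda\ge1$ we use the tensor power device. Write $u=(x,t)$ and $D=n+r$. Choose an integer $k$ with $(2k\beta'-D)/(2k+D)\ge\beta$, and consider

$$G(u,y^1,\eta^1,\dots,y^{2k},\eta^{2k})=\sum_{j=1}^{2k}L_u(y^j,\eta^j)$$

on $S=U_1\times(Y_1\times E)^{2k}$.

If $f(x,y^j)\ne t$ for some $j$, then $\partial G/\partial\eta^j\ne0$ and the exponent of $G$ is infinite. Otherwise every summand vanishes at the point. We then fix $u$, which by (A) does not increase the exponent, and apply (B) and (3). In both cases the exponent of $G$ exceeds $2k\beta'$.

Take a smooth $\omega\ge0$ supported in $\{|u|<\delta\}$ and equal to $1$ for $|u|\le\delta/2$. Let $u_0=(x_0,t_0)\in U_0$. The conjugate of $J_\varphi$ is an integral of the same kind, with amplitude $\overline{\varphi(y,-\eta)}$. Therefore the following integral has phase $G$, and Lemma 1 gives

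$$\int\omega(u-u_0)|J_\varphi(u,\lambda)|^{2k}du\le C(1+|t_0|)^M\|\varphi\|_M^{2k}\lambda^{-2k\beta'}. \tag{7}$$

Enlarge $M$ if necessary, and normalize $\|\varphi\|_M=1$. Then $|J_\varphi|\le C$ and $|\nabla_uJ_\varphi|\le C\lambda$ on $U_1$. Put $\varepsilon=|J_\varphi(u_0,\lambda)|$. For a small constant $c$, we have $|J_\varphi|\ge\varepsilon/2$ on the ball of radius $c\varepsilon/\lambda\le\delta/2$ around $u_0$. By (7),

$$\varepsilon^{2k+D}\lambda^{-D}\le C(1+|t_0|)^M\lambda^{-2k\beta'}.$$

The choice of $k$ now gives (6). □

We return to the theorem. Let $\chi_0$ be smooth, radial and radially nonincreasing, equal to $1$ for $|\eta|\le1$ and to $0$ for $|\eta|\ge2$. The function $\chi(\eta)=\chi_0(\eta)-\chi_0(2\eta)$ is nonnegative, is supported in $E$, and equals $1$ for $|\eta|=1$. For $j\ge1$ put

$$\rho_j(x,t)=(2\pi)^{-r}\iint e^{i\langle\tau,f(x,y)-t\rangle}\chi(2^{-j}\tau)\,p(x,y)\,dy\,d\tau . \tag{8}$$

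Define the smooth function $\rho_0$ in the same way with $\chi_0(\tau)$. For each $x$, the series $\sum\rho_j(x,\cdot)$ converges to $\nu_x$ in the sense of distributions.

Substitute $\tau=2^j\eta$ and differentiate. For $j\ge1$, the derivative $\partial^\gamma_{x,t}\rho_j$ is a finite sum of terms

$$2^{j(r+l)}J_{q\otimes\psi}(x,t,2^j),\qquad 0\le l\le|\gamma| . \tag{9}$$

Here $\psi(\eta)$ is a monomial times $\chi$, and $q(y)$ is a polynomial times a derivative of $p(x,y)$. As $x$ ranges over a ball, the functions $q$ remain bounded in each norm $\|\cdot\|_M$. Lemma 2 gives

$$|\partial^\gamma_{x,t}\rho_j|\le C_\gamma2^{j(|\gamma|+r-\beta)}\quad\text{on }U_0. \tag{10}$$

By interpolation between consecutive integer orders, the $C^\sigma$ norm of $\rho_j$ is $O(2^{j(\sigma+r-\beta)})$. So the series converges in $C^\sigma$ for $\sigma<\beta-r$. Since $\beta<\alpha_0$ was arbitrary, the theorem follows. □

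## 4. THE CASE OF JOINT CHANCE CONSTRAINTS

For a nonempty $I\subseteq\{1,\dots,r\}$, let $\alpha_I(x,y)$ be the exponent (2) of the subsystem $(f_i)_{i\in I}$. Put

$$F(x,t)=\int_{f(x,y)\le t}p(x,y)\,dy .$$

**THEOREM 2** *Let:*

1. *$U\subseteq R^n\times R^r$ be open, and $\alpha_0>0$;*
2. *$\alpha_I(x,y)\ge\alpha_0$ whenever $(x,t)\in U$, $y\in Y$, $f(x,y)\le t$, and $f_i(x,y)=t_i$ for all $i\in I$.*

*Then $F\in C^\sigma(U)$ for all $0\le\sigma<\alpha_0$.*

**PROOF** Introduce two slack variables $w_i=(w_{i1},w_{i2})$ for each inequality, and put

$$g_i(x,y,w)=f_i(x,y)+Q(w_i),\qquad Q(w_i)=w_{i1}^2+w_{i2}^2 .$$

We claim that the exponent (2) of $g$ is at least $\alpha_0+r$ at the points with $y\in Y$, $g=t$ and $(x,t)\in U$.

It suffices to consider a real critical point of $\sum\eta_i(g_i-t_i)$ with $\eta\ne0$. At such a point $\eta_iw_i=0$ for all $i$. Thus the constraints in $I=\{i:\eta_i\ne0\}$ are active. The indices are of three kinds.

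a) If $i\in I$, take $\sqrt{\eta_i}\,w_i$ as new coordinates. The corresponding term becomes $\eta_i(f_i-t_i)+Q(w_i)$.

b) If $w_i\ne0$, then $\eta_i=0$. Replace a nonzero component of $w_i$ by the coordinate $z_i=g_i-t_i$. The term becomes $\eta_iz_i$.

c) If $\eta_i=0$ and $w_i=0$, rescaling these variables turns the term into $\eta_i\big(c(f_i-t_i)+Q(w_i)\big)$ with any $c\ne0$. By (C), passing to $c=0$ does not increase the exponent. The term becomes $\eta_iQ(w_i)$.

What remains is the Lagrange function of the subsystem $I$, plus $r$ polynomials in separate variables. Each of these has exponent $1$ by (D), since $Q$ splits over $C$. The claim follows from (B).

Take $\kappa\in C_c^\infty(R^r)$ equal to $1$ near a given value of $t$. The function $p(x,y)\kappa(g(x,y,w))$ satisfies the assumptions of Section 2, locally in $x$, because $|w|$ is bounded by a polynomial in $|y|$ on its support. The mapping $Q$ carries planar Lebesgue measure to $\pi$ times Lebesgue measure on the half-line. Hence the image under $g$ of $p\,\kappa(g)\,dy\,dw$ has density $\pi^r\kappa(t)F(x,t)$.

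By Theorem 1, near the given point $F$ coincides with a $C^\sigma$ function for every $x$ and almost every $t$. Since $F(x,\cdot)$ is continuous from above, the two functions coincide everywhere near that point. □

## 5. THE DIFFERENTIATION FORMULA FOR AN ARBITRARY SET

**THEOREM 3** *Let:*

1. *$V\subseteq R^n$ be open, and $\alpha_0>r-1$;*
2. *$\alpha(x,y)\ge\alpha_0$ on $V\times Y$.*

*Then $\nu_x$ has a density $\rho(x,\cdot)$, and the mapping $x\mapsto\rho(x,\cdot)\in L^1(R^r)$ is of class $C^\sigma$ on $V$ for all $0\le\sigma<\alpha_0-r+1$. In particular, the function (1) is of class $C^\sigma$ for every Borel set $B$, with local bounds independent of $B$.*

*If, in addition, $p\ge0$ and the set $\{y:p(x,y)>0\}$ does not depend on $x$, then for $|\gamma|<\alpha_0-r+1$*

$$\partial^\gamma F(x)=\int_{f(x,y)\in B}W_\gamma\big(x,f(x,y)\big)\,p(x,y)\,dy, \tag{11}$$

*where $W_\gamma=\partial_x^\gamma\rho/\rho$ on $\{\rho>0\}$ and $W_\gamma=0$ elsewhere.*

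**PROOF** Fix $0<\beta<\beta'<\alpha_0$ and arrange (3), with $U_0,U_1$ products of balls in $V$ with $R^r$. The next lemma shows that integration in $t$ gains one power of $\lambda$. The idea of counting intervals of monotonicity is taken from [3].

**LEMMA 3** *Let $\psi$ be smooth and supported in $E$. There are $C,M_1$ such that*

$$\int|J_{q\otimes\psi}(x,t,\lambda)|\,dt\le C\|q\|_{M_1}\lambda^{-\beta-1}$$

*for $x$ in the smaller ball, $\lambda\ge1$, and all Schwartz functions $q$ supported in $Y$.*

**PROOF** Let $M$ be as in Lemma 2. We first take $q(y)=e(y-a)$, where $a\in Y$ and $e$ is a fixed semialgebraic function of class $C^M$ supported in $\{|y|<\delta/2\}$. Estimate (6) extends to such amplitudes by mollification.

Put $K(t)=\Delta^N(1-4|t|^2)_+^{N'}$. Choose $2N>\beta$, and then $N'$ so large that $K\in C^{M+r+1}$. The Fourier transform $\hat K$ vanishes to order $2N$ at the origin. It has no zeros on $E$, because $\cos\langle\eta,t\rangle>0$ for $|\eta|\le2$ and $|t|\le1/2$. Define

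$$\Phi(t)=\int K\big(\lambda(t-f(x,y))\big)\,e(y-a)\,dy .$$

Fourier inversion gives

$$\Phi(t)=(2\pi)^{-r}\sum_{j\in Z}2^{jr}J_{q\otimes\psi_j}(x,t,2^j\lambda),\qquad \psi_j(\eta)=\chi(\eta)\hat K(2^j\eta).$$

We have $\|\psi_j\|_M\le C2^{2Nj}$ for $j\le0$, and $\|\psi_j\|_M\le C2^{-j(r+1)}$ for $j>0$. The support of $\Phi$ lies in a ball around the origin whose radius is polynomially bounded in $|a|$. Summing (6) over $j$, we get

$$\sup|\Phi|\le C(1+|a|)^{M'}\lambda^{-\beta}.$$

As a function of $(x,t,\lambda,a)$, the integral $\Phi$ is a difference of volumes of two semialgebraic families of bounded sets. By [7] it is definable in the structure $R_{\mathrm{an},\exp}$, which is o-minimal [9]. Hence every line parallel to a $t$-axis splits into at most $N_0$ intervals on which $\Phi$ is monotone, with $N_0$ independent of the line and of $x,\lambda,a$. The variation of $\Phi$ on the line is at most $2N_0\sup|\Phi|$. Integration over the remaining variables gives

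$$\|\partial_{t_l}\Phi\|_{L^1}\le C(1+|a|)^{M''}\lambda^{-\beta},\qquad l=1,\dots,r.$$

Now write $\psi=\sum_l m_l(\eta)(-i\eta_l)\hat K(\eta)$, where $m_l=i\eta_l\psi/(|\eta|^2\hat K)\in C_c^\infty$. This represents $J_{q\otimes\psi}$ as a sum of convolutions of $\lambda^{-1}\partial_{t_l}\Phi$ with kernels whose $L^1$ norms do not depend on $\lambda$. Therefore

$$\int|J_{e(\cdot-a)\otimes\psi}|\,dt\le C(1+|a|)^{M''}\lambda^{-\beta-1}. \tag{12}$$

It remains to represent a general $q$ by such translates. In one variable, multiply $y_+^{M+1}/(M+1)!$ by a piecewise polynomial cutoff of class $C^{2M+2}$ that equals $1$ near zero. The derivative of order $M+2$ of the product is the Dirac measure plus a piecewise polynomial function of class $C^M$.

Tensor products then express the Dirac measure on $R^m$ as a finite sum $\sum D_le_l$. Here the $D_l$ are differential operators with constant coefficients, and the $e_l$ are functions of the type considered above. Thus

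$$q(y)=\sum_l\int(D_lq)(a)\,e_l(y-a)\,da .$$

Integrating (12) against $|D_lq(a)|$ proves the lemma. □

Applied to the terms (9), Lemma 3 gives

$$\|\partial^\gamma_{x,t}\rho_j(x,\cdot)\|_{L^1}\le C_\gamma2^{j(|\gamma|+r-1-\beta)}. \tag{13}$$

Each $\rho_j$ is a smooth function of $x$ with values in $L^1$. Summation, as in Theorem 1, proves the first assertion.

For (11), let $\rho[q]$ denote the density of the image of $q\,dy$. Differentiating against a test function shows that $\partial_x^\gamma\rho$ is a finite sum of terms $\partial_t^\kappa\rho[q]$, where $|\kappa|\le|\gamma|$ and $q$ vanishes wherever $p$ does. Each such $\rho[q]$ belongs to the Sobolev space $W^{|\gamma|,1}$ by (13), and vanishes almost everywhere on $\{\rho=0\}$.

The weak derivatives of a Sobolev function vanish almost everywhere on its zero set. So $\partial^\gamma_x\rho=0$ almost everywhere on $\{\rho=0\}$. The right side of (11) is therefore $\int_B\partial_x^\gamma\rho\,dt=\partial^\gamma F(x)$. □

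## 6. COMPLEX CASE: THE EXACT ORDER

Let $f:C^m\to C^r$ be a polynomial mapping, $a\in C^m$ and $t_0=f(a)$. Put

$$L(z,\eta)=\sum_{i=1}^r\eta_i\big(f_i(z)-f_i(a)\big),\qquad \alpha^C(a)=\min_{\eta\in C^r\setminus\{0\}}\alpha_{(a,\eta)}(L).$$

For $p\in C_c^\infty(C^m)$, let $\nu$ be the image under $f$ of the measure with Lebesgue density $p$.

We use the following result of Davis, Lőrincz and Yang [8, Theorem 1.1 and the discussion following it].

**(E)** Let $G$ be a nonconstant polynomial and $X\subseteq C^N$ an open set, with $\alpha=\min_X\alpha_v(G)<\infty$. Let $\varphi\in C_c^\infty(X)$ be nonnegative, and positive at a point $v$ where the multiplicity of the root $-\alpha$ of $b_{G,v}$ is maximal over $X$. Then the meromorphic continuation of $\Gamma(s+1)^{-1}\int|G|^{2s}\varphi$ has a pole at $s=-\alpha$.

**THEOREM 4** *Let:*

1. *$f:C^m\to C^r$ be a nonconstant polynomial mapping;*
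2. *$\alpha=\alpha^C(a)$ be finite, that is, $\operatorname{rank}f'(a)<r$.*

*Then $a$ has a neighborhood $\Omega$ with the following properties.*

*a) For every $p\in C_c^\infty(\Omega)$, the measure $\nu$ has a density of class $C^\sigma$ whenever $0\le\sigma<2(\alpha-r)$.*

*b) If also $p\ge0$ and $p(a)>0$, then $\nu$ has no density of class $C^\sigma$ near $t_0$ for any nonnegative $\sigma>2(\alpha-r)$. The same holds for $\sigma=2(\alpha-r)$ when this is a nonnegative integer.*

**PROOF** By (C), we can choose $\Omega$ so that $\alpha^C(z)\ge\alpha$ on $\Omega$. Regard $f$ as a mapping $R^{2m}\to R^{2r}$. After conjugation of the multiplier, its real Lagrange function is $\operatorname{Re}L$. The complexification of this function is

$$\tfrac12L(z,\eta)+\tfrac12\bar L(z',\eta'),$$

a sum in disjoint variables. The two summands have equal exponents at conjugate points. The same applies with any point of $\Omega$ in place of $a$. By (B), the real exponent (2) is $2\alpha^C(z)\ge2\alpha$. Theorem 1, with $2r$ in place of $r$, gives a).

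For b), note that the sets $\{(z,\eta):(s+c)^l\text{ divides }b_{L,(z,\eta)}\}$ are closed and invariant under scaling of $\eta$. Only finitely many distinct sets occur. Since the sphere $|\eta|=1$ is compact, we can shrink $\Omega$ so that each of these sets which meets $X=\Omega\times(C^r\setminus\{0\})$ contains a point $(a,\eta)$ with $|\eta|=1$. Then (E) applies to $L$, $X$ and $\varphi=p(z)\chi(\eta)$, with the same number $\alpha$.

Put

$$J(\lambda)=\iint e^{i\lambda\operatorname{Re}L}\,p\,\chi,\qquad Z(s)=\iint|L|^{2s}\,p\,\chi .$$

We claim that

$$\limsup_{\lambda\to\infty}\lambda^{2\alpha}|J(\lambda)|>0. \tag{14}$$

Since $\chi$ is radial, we may average over the rotations $\eta\mapsto e^{i\vartheta}\eta$. This replaces the exponential in $J$ by the Bessel function $\mathcal J_0(\lambda|L|)$. For $u>0$ and $-1/4<\operatorname{Re}s<0$, we have the absolutely convergent integral

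$$\int_0^\infty\lambda^{-2s-1}\mathcal J_0(\lambda u)\,d\lambda=2^{-2s-1}\frac{\Gamma(-s)}{\Gamma(s+1)}\,u^{2s}.$$

Small negative powers of $|L|$ are locally integrable. So for small negative $\operatorname{Re}s$, Fubini's theorem gives

$$\int_0^\infty\lambda^{-2s-1}J(\lambda)\,d\lambda=2^{-2s-1}\,\Gamma(-s)\,\frac{Z(s)}{\Gamma(s+1)}. \tag{15}$$

Suppose $J(\lambda)=o(\lambda^{-2\alpha})$. Then the left side of (15) is holomorphic for $-\alpha<\operatorname{Re}s<0$, and is $o((s+\alpha)^{-1})$ as $s\downarrow-\alpha$. By (E), the right side has a pole at $-\alpha$. This contradiction proves (14).

On the other hand,

$$J(\lambda)=\int H\big(\lambda(t-t_0)\big)\,d\nu(t), \tag{16}$$

where $H$, the Fourier transform of $\chi$, is a Schwartz function on $R^{2r}$ with all moments zero. Suppose that $\nu$ has a $C^\sigma$ density near $t_0$. Subtracting its Taylor polynomial in (16) gives $J(\lambda)=O(\lambda^{-2r-\sigma})$. If $\sigma$ is an integer, the Peano remainder gives $J(\lambda)=o(\lambda^{-2r-\sigma})$. Comparison with (14) proves b). □

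Suppose now that $f$ is flat at $a$, that is, the fibre $\mathcal Z=f^{-1}(t_0)$ has codimension $r$ there. By [6], $\alpha^C(a)$ is the minimal exponent of the complete intersection $\mathcal Z$ at $a$. For an integer $k\ge0$, the scheme $\mathcal Z$ is reduced with $k$-rational singularities at $a$ if and only if $\alpha^C(a)>k+r$ [5]. It is reduced with $k$-Du Bois singularities at $a$ if and only if $\alpha^C(a)\ge k+r$ [6], [17]. For $k=0$ these are the usual rational and Du Bois singularities.

**COROLLARY** *Let $f:C^m\to C^r$ be a polynomial mapping, flat at $a$, and let $k\ge0$ be an integer.*

*a) The fibre is $k$-rational at $a$ if and only if, for some neighborhood $\Omega$ of $a$ and every $p\in C_c^\infty(\Omega)$, the measure $\nu$ has a density of class $C^{2k}$.*

*b) The fibre is $k$-Du Bois at $a$ if and only if, for some $\Omega$ and every such $p$, the measure $\nu$ has a density in $W^{2k,\ell}$ for all $1\le\ell<\infty$.*

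**PROOF** If $f$ is a submersion at $a$, all the conditions hold. Otherwise a) is contained in Theorem 4.

For b), let $\alpha^C(a)\ge k+r$. We use (10) and (13) with real target dimension $2r$ and $\beta=2(k+r)-\varepsilon$. For $|\gamma|\le2k$, they bound $\partial^\gamma\rho_j$ by $C2^{j\varepsilon}$ on bounded sets and by $C2^{j(\varepsilon-1)}$ in $L^1$. So the local $L^\ell$ norm is $O(2^{j(\varepsilon-1/\ell)})$, which is summable for $\varepsilon<1/\ell$. As $\nu$ has compact support, its density lies in $W^{2k,\ell}$.

Conversely, write $H=\Delta^kH_1$ in (16), with $H_1$ a Schwartz function. Integration by parts and Hölder's inequality give $J(\lambda)=O(\lambda^{-2k-2r+2r/\ell})$ for every finite $\ell$. Taking $p\ge0$ with small support and $p(a)>0$, we conclude from (14) that $\alpha^C(a)\ge k+r$. □

For a real mapping, the minimum in (2) is taken over fewer multipliers than in $\alpha^C$. Suppose that for all $(x,y)\in V\times Y$ the complex fibre of $f(x,\cdot)$ through $y$ has codimension $r$ and is $k$-rational at $y$. Then Theorems 1 and 3, with the finiteness in (C), give $\rho\in C^k$ and $F\in C^{k+1}$ for every Borel set $B$.

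## 7. TWO EXAMPLES

**The three real bounds cannot be raised.** Let $m\ge r$, let $d\ge2$ be even, and let $p$ be the standard Gaussian density. Put

$$f_i=y_i\quad(i<r),\qquad f_r=y_r^d+\dots+y_m^d-y_1-\dots-y_{r-1}-x .$$

Every proper subsystem has full rank. At a critical point with $\eta\ne0$, all the $\eta_i$ are equal, and the Lagrange function takes the form

$$\sum_{i<r}(\eta_i-\eta_r)(y_i-t_i)+\eta_r(y_r^d+\dots+y_m^d).$$

By (B) and (D), its exponent is $\alpha=r-1+(m-r+1)/d$. Scaling shows that, as $x\downarrow0$,

$$\rho(x,0)\asymp x^{\alpha-r},\qquad P\{f\le0\}\asymp x^{\alpha},\qquad P\{f_1+\dots+f_r\le0\}\asymp x^{\alpha-r+1}.$$

All three functions vanish for $x<0$. So the orders in Theorems 1, 2 and 3 are the best possible in terms of $\alpha$ and $r$.

**A condition on the leading terms.** Let the $f_i$ have degree at most $d\ge2$ in $y$. Suppose that, for each $x\in V$, every nontrivial real combination of their parts of degree $d$ has a complex critical set of dimension at most $c<m$. Then

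$$\alpha_I(x,y)\ge(m-c)/d\quad\text{for all } I \text{ and all } (x,y)\in V\times R^m.$$

Indeed, by (A) we may fix $\eta$ and consider $g(z)=\langle\eta,f(x,y+z)-f(x,y)\rangle$. The polynomials $\varepsilon^dg(z/\varepsilon)$ have the same exponent at zero as $g$, and tend to its leading form as $\varepsilon\to0$. It remains to apply (C) and (D).

Thus a Gaussian joint chance constraint of this kind is of class $C^\sigma$ for all $\sigma<(m-c)/d$, whatever the terms of lower degree.

## 8. ON THE STOCHASTIC QUASI-GRADIENT

Let $W$ be the vector of first-order weights in (11). If $\zeta$ has density $p(x,\cdot)$, then

$$\xi=W\big(x,f(x,\zeta)\big)\,1\{f(x,\zeta)\in B\}$$

is an unbiased estimate of the gradient of $F$. Stochastic quasi-gradient methods, as in [21], usually also call for a Lipschitz gradient and a finite variance. One condition on the exponent provides both.

**THEOREM 5** *Let:*

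1. *all the assumptions of Theorem 3 hold, with $\alpha_0>r+1$;*
2. *$p(x,\cdot)$ be a probability density with $\int_{p>0}|p_x|^2p^{-1}dy<\infty$ for $x\in V$.*

*Then $F\in C^2(V)$, and for each $x\in V$ the second moment of $\xi$ is bounded independently of $B$.*

**PROOF** Only the finiteness of $\int_{\rho>0}|\rho_x|^2\rho^{-1}dt$ needs proof. For one coordinate of $x$ we have

$$\rho_x=\rho[p_x]-\sum_i\partial_{t_i}\rho[g_ip],\qquad g_i=\partial f_i/\partial x .$$

The first term lies in $L^2(\rho^{-1}dt)$ by condition 2 and the conditional Jensen inequality.

For the other terms, take a smooth nonnegative partition of unity $\omega_l(y)=\omega(y-l)$, $l\in Z^m$, with $\omega$ compactly supported. Put $c_l=1+\max_{\operatorname{supp}\omega_l}|g_i|$. Then

$$g_ip=\sum_l\big[(g_i+c_l)\omega_lp-c_l\omega_lp\big].$$

Each function $q$ in these brackets satisfies $0\le q\le2c_lp$, and its norms $\|q\|_M$ decrease faster than any power of $|l|$. The function $u=\rho[q]$ satisfies $0\le u\le2c_l\rho$ and is supported in a ball $B_l$ of polynomially bounded radius.

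By Lemma 3 and Bernstein's inequality for functions with bounded spectrum, the second derivatives of the $j$-th piece (8) of $u$ have $L^\ell$ norm at most

$$C\|q\|_M\,2^{j(r+1-\beta+r(1-1/\ell))}.$$

Choose $\beta>r+1$ and then $\ell>1$ close to $1$. Summation gives $\|u\|_{W^{2,\ell}}\le C\|q\|_M$.

Let a prime denote $\partial_{t_i}$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator in this variable. On almost every line parallel to the $t_i$-axis,

$$0\le u(t+he_i)\le u(t)+hu'(t)+2h^2\mathcal Mu''(t)\quad\text{for all real } h.$$

Hence $(u')^2\le8u\,\mathcal Mu''$, an inequality of the type studied in [15]. The maximal theorem gives

$$\int_{\rho>0}\frac{(u')^2}{\rho}\,dt\le16c_l\int_{B_l}\mathcal Mu''\,dt\le Cc_l|B_l|^{1-1/\ell}\|q\|_M .$$

The square roots of these bounds are summable in $l$, which proves the theorem. □

The inequality $\alpha_0>r+1$ must be strict. For $f=|y|^2-x$ with $y$ standard Gaussian in $R^4$, the exponent is $2=r+1$. The density is proportional to $(t+x)_+e^{-(t+x)/2}$, so $\int\rho_x^2\rho^{-1}dt=\infty$. Any weight valid for all $B$ has conditional expectation $\rho_x/\rho$ given $f$, and therefore has infinite variance.
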